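# How Many Coordinates Must a Mask Keep? Nearly Tight Privacy Costs for Sparsified Non-Convex Federated Learning under Per-Step Accounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) with differential privacy (DP) often masks each per-sample gradient before clipping and perturbing it. We determine, up to logarithms, what the mask costs in privacy budget. In our model, each message is an arbitrary private function of the currently masked gradients, masks may be adaptive, and the Rényi costs of successive messages are added. The losses are $G$-Lipschitz on $\mathbb R^d$, and their average is $L$-smooth with initial gap $\Delta\le G^2/L$. Suppose that $U$ clients each have $n$ records, a budget $\rho=O(1)$ and masks of $k$ coordinates. Then gradient norm $\varepsilon\ll\sqrt{L\Delta}$ is attainable with polynomially many queries if and only if, up to logarithmic factors,

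$$Un^2\rho\,\min\Big\{1,\frac{k}{k^\star}\Big\}\gtrsim\frac{L\Delta G^2d}{\varepsilon^4},\qquad k^\star=\min\Big\{d,\frac{G^2}{\varepsilon^2}\Big\}.$$

The converse assumes $d\gtrsim L\Delta/\varepsilon^2$ and $Un\gtrsim G^2/\varepsilon^2$, again up to logarithms. Thus $G^2/\varepsilon^2$ coordinates suffice however large the model is. When $k<G^2/\varepsilon^2\le d$, the cost grows as $\varepsilon^{-6}$. The upper bound uses one clipping threshold for each magnitude of gradient entry. The characterization extends to unequal clients whose datasets are large and nearly homogeneous.

## I. Introduction

Federated learning trains a model on data that stay with the clients. Over wireless links, a client can upload only a few numbers per round. If the server is untrusted, each upload also consumes part of a finite privacy budget. Gradient sparsification appears to help with both problems, since a masked gradient is shorter to send and has a smaller norm to protect.

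Wei *et al.* [1] built the DP-SparFL algorithm on this observation. Each client keeps a random fraction $s$ of the coordinates and runs private stochastic gradient descent (DP-SGD) [2], with the clipping threshold multiplied by $\sqrt s$. Their non-convex bound contains a non-vanishing term proportional to $G^2(1-s)$ and a noise term that decreases with $s$. Their scheduler maximizes a linear function of the rates, subject to a preset minimum rate. This leaves open how accuracy really depends on $s$, and where the minimum rate should lie.

Several other methods also select coordinates first and privatize afterwards. The work in [3] showed that random masks can reduce an upper bound for DP-SGD when noise dominates. The work in [4] learns the mask in a private first phase. Private coordinate descent was studied in [5] for convex losses with coordinate-wise Lipschitz constants. For mean estimation, the work in [6] showed that compression can be free under local DP, but its encoder reads the entire vector. The work in [7] obtained nearly dimension-free rates when the gradients themselves are sparse, which we do not assume.

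On the converse side, the work in [8] treated local privacy and coordinate access as separate constraints on convex optimization. The work in [9] bounded the running time of convex optimization with private oracles that see whole gradients. Our model adds a mask to such an oracle. The non-convex lower bounds in [10]–[12] involve neither privacy nor masks. To our knowledge, none of these results gives the privacy cost as a function of the mask width.

Our contributions are as follows.

- We prove a lower bound for every algorithm that masks first and adds its per-step Rényi costs, under the size conditions in the abstract. A step with $n$ records, cost $\rho$ and $k$ coordinates contributes $n^2\rho\min\{1,k/k^\star\}$ toward a required total of order $L\Delta G^2d/\varepsilon^4$.
- We match this bound up to logarithms for clients with equal resources and arbitrary data, and for unequal clients with large, nearly homogeneous datasets. For $k\ge k^\star$, the cost is that of dense private gradient descent [13]. We do not optimize the number of rounds.
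- We identify the critical sparsification rate $s^\star=k^\star/d$ and derive a necessary condition on the schedules of DP-SparFL.

The proofs use several known tools. Smooth gates and a bounded radial map come from [10], and were combined with weakly biased signs in [12]. We also use fingerprinting [14], [15], the additivity of Fisher information over clients as in [16], and a randomized stopping rule suggested by the sparse vector technique [17]. The algorithm uses soft thresholding [18], together with the idea from [7] that a small $\ell_1$ norm allows denoising.

Section II gives the background and Section III the model. Section IV describes the algorithm. Section V states both bounds and their consequences, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries

Throughout, $c$ and $C$ denote sufficiently small and sufficiently large positive constants.

### A. Federated Learning

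Client $i\in\{1,\dots,U\}$ holds $n_i\ge1$ records, each of which defines a continuously differentiable loss on $\mathbb R^d$. Let $F_i$ be the average of these losses. With $N=\sum_in_i$ and $p_i=n_i/N$, the objective is $F=\sum_ip_iF_i$.

**Assumption 1.**

1. The gradient of every record's loss has norm at most $G$ everywhere.
2. The gradient of $F$ is $L$-Lipschitz.
3. $F(0)-\inf F\le\Delta$.

An algorithm has *accuracy* $\varepsilon$ on a class of instances if its output satisfies $\mathbb E\|\nabla F(\widehat w)\|^2\le\varepsilon^2$ on each of them. We always take $\varepsilon^2\le L\Delta\le G^2$.

An instance is *nearly homogeneous* if, in addition, each $F_i$ is $L$-smooth and $\|\nabla F_i-\nabla F\|\le\varepsilon/10$ everywhere. Such instances satisfy Assumption 1 of [1].

### B. Differential Privacy

We measure privacy by the Rényi divergence of order two [19],
$$D_2(P\|Q)=\log\big(1+\chi^2(P\|Q)\big).$$
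A mechanism has *cost* $\rho$ if $D_2\le\rho$ between its output laws on any two inputs that differ by the replacement of one record. A guarantee of any higher order implies this one. Adding $\mathcal N(0,\nu^2I)$ to a statistic of sensitivity $a$ has cost $a^2/\nu^2$.

### C. Gradient Sparsification

A mask is a set $S\subseteq\{1,\dots,d\}$. We write $g_S$ for $g$ with its entries outside $S$ set to zero. A random mask of *rate* $s$ contains each coordinate independently with probability $s$.

## III. System Model

### A. Masked Private Algorithms

**Definition 1.** A *masked private algorithm* proceeds in steps. At step $t$, it uses its random seed and all earlier messages to choose a client $i_t$, one or more query points, a mask $S_t$, and a mechanism of cost $\rho_t$.

The client forms a table with one row per record. The row contains that record's masked gradients at the query points. The client applies the mechanism to this table, with fresh randomness, and publishes the result.

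At most $T$ points are queried in total, and $\sum_{t:i_t=i}\rho_t\le\rho_i$ on every run.

Client $i$ has *width* $k_i$ if, on every input,
$$\mathbb E\sum_{t:i_t=i}\rho_t|S_t|\le\rho_ik_i.$$
This covers adaptive masks of size at most $k_i$. It also covers random masks of rate $k_i/d$ whose costs are fixed before the mask is drawn. We define

$$k^\star=\min\Big\{d,\frac{G^2}{\varepsilon^2}\Big\},\qquad B_i=n_i^2\rho_i\min\Big\{1,\frac{k_i}{k^\star}\Big\},\qquad B^\star=\frac{L\Delta G^2d}{\varepsilon^4}.\tag{1}$$

Each local iteration of DP-SparFL is one step. With Poisson sampling at rate $q\le1/2$ and noise multiplier $\widehat\sigma$, we may take

$$\rho_t\le 8q^2\big(e^{1/\widehat\sigma^2}-1\big).\tag{2}$$

To see this, condition on the other sampled records. The two output laws are $(1-q)P_0+qP_1$ and $(1-q)P_0+qP_2$, where $\chi^2(P_j\|P_0)\le e^{1/\widehat\sigma^2}-1$. Their $\chi^2$-divergence is at most $2q^2\int(P_1-P_2)^2/P_0$, which gives (2).

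### B. Scope of the Model

Definition 1 keeps two features of [1], and the lower bound needs both.

First, a message depends on the data only through the current masked table. A client that computes or rotates its whole gradient before sparsifying has width $d$.

Second, per-step costs are added. A client could answer $d/k$ disjoint masks at one point, and a joint or per-record analysis [20] would charge it for only one dense release. This saving requires repeated participation. If each client speaks once, its single cost is its whole privacy guarantee, and the lower bound involves no composition.

## IV. Private FL with Multi-Threshold Clipping

### A. Clipping Thresholds under Sparsification

A single threshold $C'<G$ cannot control the bias. Suppose that half of a client's gradients equal $Ge_1$ and the others equal $-C'e_1$. After masking and clipping they cancel, although their mean has norm $(G-C')/2$. For the rule $C'=\sqrt s\,G$ of [1], the bias is $(1-\sqrt s)G/2$.

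We therefore separate the entries by size. Let $J=\lceil\log_4d\rceil$. For $0\le h<J$, let $g^{(h)}$ keep the entries of $g$ with magnitude in $(2^{-h-1}G,2^{-h}G]$. Let $g^{(J)}$ keep those of magnitude at most $2^{-J}G$. This operation is entrywise, so it can be applied after masking.

**Lemma 1.** Let $\|g\|\le G$, let $S$ be a random mask of rate $s$, and let $\Lambda>0$. For every $h$,
$$\|g^{(h)}\|_1\le2^{h+1}G,\qquad \Pr\Big[\|g^{(h)}_S\|>G\sqrt{2s+\Lambda4^{-h}}\Big]\le e^{-\Lambda}.$$

*Proof.* The proof is in Appendix A.

The square-root rule is thus valid for the small entries. The large entries need more noise, but their small $\ell_1$ norm lets the server remove most of it.

### B. The Algorithm

Fix aggregation weights $\omega_i\ge0$ that sum to one, and rates $s_i=k_i/d$ with $1\le k_i\le d$. Set

$$\Lambda=C\log\frac{2NdG}{\varepsilon},\qquad R=\Big\lceil\frac{8L\Delta}{\varepsilon^2}\Big\rceil,\qquad \lambda=\max\Big\{\frac\Lambda R,\ \frac{128(J+1)G^2}{\varepsilon^2}\sum_i\frac{\omega_i^2}{s_i}\Big\},$$

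$$T_{\max}=\lceil3R\lambda\rceil,\qquad C_{i,h}=G\sqrt{2s_i+\Lambda4^{-h}},\qquad \nu_{i,h}^2=\frac{4C_{i,h}^2(J+1)T_{\max}}{n_i^2\rho_i}.$$

Starting from $w=0$, repeat the following $R$ times.

1. **Drawing the masks.** Client $i$ performs an independent Poisson$(\lambda)$ number of steps at $w$, each with a fresh mask of rate $s_i$. It retires after $T_{\max}$ steps in total.
2. **Perturbing each level.** In each step and for each $h$, the client clips the masked level-$h$ gradients at $C_{i,h}$ and averages them over its records. It adds independent $\mathcal N(0,\nu_{i,h}^2)$ noise on the mask and uploads the result.
3. **Denoising.** For each $h$, the server sums the messages with weights $\omega_i/(\lambda s_i)$. Coordinate $a$ of this sum has a known noise variance $v_{h,a}$. The server soft-thresholds it at $t_{h,a}=\sqrt{2\Lambda v_{h,a}}$, using $y\mapsto\operatorname{sign}(y)(|y|-t_{h,a})_+$.
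4. **Updating the model.** The server adds the levels to obtain $\widehat g$ and replaces $w$ by $w-\widehat g/L$.

The output is one of the $R$ iterates at which gradients were estimated, chosen uniformly. Each step costs $\rho_i/T_{\max}$. Hence this is a masked private algorithm with budgets $\rho_i$ and widths $k_i$.

## V. The Privacy Cost of Sparsification

### A. Convergence Analysis

**Theorem 1.** Let Assumption 1 hold. Suppose that $\|\sum_i\omega_i\nabla F_i-\nabla F\|\le\varepsilon/10$ everywhere, which is automatic when $\omega_i=p_i$. The algorithm of Section IV has accuracy $\varepsilon$ whenever

$$\Big(\sum_i\frac{\omega_i^2}{B_i}\Big)^{-1}\ge C\Lambda^7B^\star.\tag{3}$$

*Proof.* The proof is in Appendix B.

Unlike the bound in [1], this guarantee has no error floor in $1-s$. With $\omega_i=p_i$, it has no floor in the data divergence either.

### B. Lower Bound

**Theorem 2.** Suppose that $\rho_i\le\bar\rho$ for all $i$, and that

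$$\varepsilon^2\le cL\Delta,\qquad L\Delta\le G^2,\qquad d\ge C\frac{L\Delta}{\varepsilon^2}\log(2T),\qquad N\ge C\frac{G^2}{\varepsilon^2}\log d.$$

Every masked private algorithm with accuracy $\varepsilon$ under Assumption 1 satisfies

$$\sup\ \mathbb E\sum_t n_{i_t}^2\,\rho_t\min\Big\{1,\frac{|S_t|}{k^\star}\Big\}\ \ge\ c\,e^{-3\bar\rho}B^\star,\tag{4}$$

where the supremum is over inputs with $G$-Lipschitz losses. In particular, $\sum_iB_i\ge ce^{-3\bar\rho}B^\star$.

If every $n_i\ge CG^2\varepsilon^{-2}\log(Ud)$, the conclusion already follows from accuracy on nearly homogeneous instances.

*Proof.* The proof is in Appendices C–E.

The hard instance contains about $L\Delta/\varepsilon^2$ mean estimation tasks, each of dimension proportional to $d$. A periodic clock variable selects the current task. Solving a task reveals a secret key, and using that key pushes the clock forward. No point is stationary until a quarter of the keys are in use.

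The coordinates are split into about $k^\star$ blocks, and each record's own contribution lies in one block. Every block has its own copy of the clock. This matters for adaptive masks, because the derivative in a single shared clock would expose every record through one coordinate.

### C. Critical Sparsification Rate and Scheduling

**Corollary 1.** Suppose that $\rho_i=O(1)$, $\varepsilon^2\le cL\Delta$, $L\Delta\le G^2$, $d\ge C\Lambda L\Delta/\varepsilon^2$ and $N\ge C\Lambda G^2/\varepsilon^2$. Consider masked private algorithms with at most $e^\Lambda$ queries, in either of these settings:

- **(a)** All clients have the same $(n,\rho,k)$, and the data are arbitrary under Assumption 1.
- **(b)** The instance is nearly homogeneous, and every $n_i\ge C\Lambda G^2/\varepsilon^2$.

Accuracy $\varepsilon$ is attainable if $\sum_iB_i\ge C\Lambda^7B^\star$, and only if $\sum_iB_i\ge cB^\star$.

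*Proof.* Apply Theorem 2, and apply Theorem 1 with $\omega_i=B_i/\sum_{i'}B_{i'}$. The algorithm makes at most $UT_{\max}\le e^\Lambda$ queries. ∎

In setting (a), with $s=k/d$, the corollary gives three regimes.

| Mask width | Required $Un^2\rho$, up to logarithms |
|---|---|
| $k\ge k^\star$ | $L\Delta G^2d/\varepsilon^4$ |
| $k<G^2/\varepsilon^2\le d$ | $L\Delta G^4/(s\varepsilon^6)$ |
| $k<d\le G^2/\varepsilon^2$ | $L\Delta G^2d/(s\varepsilon^4)$ |

We draw four conclusions within this range of parameters.

- Sparsification never lowers the worst-case privacy cost by more than logarithms. It is nearly free down to the rate $s^\star=k^\star/d$, and below that rate it costs a factor $s^\star/s$.
- At the best dense accuracy, $k^\star$ is about $\min\{d,\,G\sqrt{Un^2\rho/(L\Delta d)}\}$. Once the second term is the smaller one, larger models and tighter budgets permit narrower masks.
- Long compositions are not the source of the penalty. In setting (a), condition (3) gives $T_{\max}=O\big(\Lambda(1+n^2\rho/\max\{k,k^\star\})\big)$. With one record per client, the near-optimal algorithm therefore uses each client only $O(\Lambda)$ times.
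- Suppose that DP-SparFL uses $\tau$ local iterations and expected batch size $b\le\min_in_i/2$. Let $a_i^r$ indicate that client $i$ is scheduled in round $r$, with rate $s_i^r$. By (2), (4) and Jensen's inequality, worst-case accuracy $\varepsilon$ requires
$$\tau b^2\big(e^{1/\widehat\sigma^2}-1\big)\ \mathbb E\sum_{r,i}a_i^r\min\{1,s_i^r/s^\star\}\ \ge\ cB^\star.$$
This condition is linear in the rates, like the scheduling objective of [1], only below $s^\star$.

## VI. Conclusions

For algorithms that mask first and add per-step Rényi costs, we have determined the privacy cost of non-convex FL up to logarithms, in the range of Corollary 1. The critical mask width is $\min\{d,G^2/\varepsilon^2\}$, and multi-threshold clipping attains it.

Two questions remain open. One is the joint trade-off with the number of rounds. The other is the critical width when every individual loss is $L$-smooth, where dense private methods are known to be faster [21].

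## Appendix

### A. Clipping Thresholds

For $h<J$, each entry at level $h$ satisfies $|g_a|\le2^{h+1}g_a^2/G$. Summing gives the $\ell_1$ bound. For $h=J$, use $\|g\|_1\le\sqrt d\,G\le2^JG$.

The variable $X=4^h\|g_S^{(h)}\|^2/G^2$ is a sum of independent terms in $[0,1]$, and its mean is at most $4^hs$. Thus $\mathbb Ee^X\le\exp(2\cdot4^hs)$. Markov's inequality gives the tail bound. ∎

### B. Convergence Analysis

Consider an ideal run with no clipping and no retirement. Call it *good* if no level exceeds its clipping threshold, no client exceeds $T_{\max}$ steps, and every aggregated noise coordinate has magnitude at most $t_{h,a}$. A good ideal run coincides with the real run.

Lemma 1 and the Poisson and Gaussian tail bounds show that the ideal run fails to be good with probability at most
$$\big[R\lambda N(J+1)+U+2Rd(J+1)\big]e^{-\Lambda}\le\frac{\varepsilon^2}{4G^2}.$$
Since $\|\nabla F\|\le G$, such runs contribute at most $\varepsilon^2/4$ to the error.

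Fix an iteration and condition on its iterate. Let $\bar g_i^{(h)}$ be client $i$'s average level-$h$ gradient, and put $\mu^{(h)}=\sum_i\omega_i\bar g_i^{(h)}$. Let $\widetilde\mu^{(h)}$ be the server's sum without its noise, and let $\widehat\mu^{(h)}$ be the thresholded noisy sum.

The vector $\widetilde\mu^{(h)}$ is a compound Poisson sum with mean $\mu^{(h)}$. The levels of a single gradient have disjoint supports, so $\sum_h\|\bar g_i^{(h)}\|^2\le G^2$. Hence

$$\sum_h\mathbb E\|\widetilde\mu^{(h)}-\mu^{(h)}\|^2=\sum_i\frac{\omega_i^2}{\lambda s_i}\sum_h\|\bar g_i^{(h)}\|^2\le\frac{\varepsilon^2}{128(J+1)}.\tag{5}$$

On a good run, soft thresholding gives $|\widehat\mu_a^{(h)}-\widetilde\mu_a^{(h)}|\le\min\{|\widetilde\mu_a^{(h)}|,2t_{h,a}\}$. Therefore

$$|\widehat\mu_a^{(h)}-\mu_a^{(h)}|^2\le2\min\{|\mu_a^{(h)}|^2,8\Lambda v_{h,a}\}+8|\widetilde\mu_a^{(h)}-\mu_a^{(h)}|^2.\tag{6}$$

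We next bound $\bar v_h=\mathbb Ev_{h,a}=\sum_i\omega_i^2\nu_{i,h}^2/(\lambda s_i)$. We have $T_{\max}\le4R\lambda$, $J+1\le\Lambda$, and
$$(1+4^{-h}/s_i)\min\{1,s_i/s^\star\}\le1+4^{-h}/s^\star.$$
Together with (3), these give
$$8\Lambda\bar v_h\le C\Lambda^3G^2R\Big(1+\frac{4^{-h}}{s^\star}\Big)\sum_i\frac{\omega_i^2}{B_i}\le\frac{\eta\,\varepsilon^2}{d}\Big(1+\frac{4^{-h}}{s^\star}\Big).$$
Here $\eta=c'/\Lambda^4$, and $c'$ can be made arbitrarily small by enlarging the constant in (3).

By Jensen's inequality and Lemma 1,
$$\mathbb E\sum_a\min\{|\mu_a^{(h)}|^2,8\Lambda v_{h,a}\}\le\min\Big\{8d\Lambda\bar v_h,\ 2^{h+1}G\sqrt{8\Lambda\bar v_h}\Big\}.$$
If $4^{-h}\le s^\star$, the first term is at most $2\eta\varepsilon^2$. Otherwise $s^\star<1$, so $s^\star=G^2/(d\varepsilon^2)$, and the second term is at most $2\sqrt{2\eta}\,\varepsilon^2$.

Combining this with (5), (6) and Cauchy–Schwarz over the levels yields
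$$\mathbb E\Big[\Big\|\widehat g-\sum_i\omega_i\nabla F_i\Big\|^2\mathbf 1_{\rm good}\Big]\le6(J+1)^2\sqrt\eta\,\varepsilon^2+\frac{\varepsilon^2}{16}\le\frac{\varepsilon^2}8.$$

Finally, smoothness gives
$$F(w-\widehat g/L)\le F(w)-\frac{\|\nabla F(w)\|^2}{2L}+\frac{\|\widehat g-\nabla F(w)\|^2}{2L}.$$
Summing this inequality along good runs and adding the contribution of the other runs,
$$\mathbb E\|\nabla F(\widehat w)\|^2\le\frac{2L\Delta}R+2\cdot\frac{\varepsilon^2}8+2\cdot\frac{\varepsilon^2}{100}+\frac{\varepsilon^2}4\le\varepsilon^2.\qquad∎$$

### C. The Hard Instance

**Parameters.** Let $c_1$ be a small constant, fixed below. Let $K$ be the largest even integer not exceeding $c_1L\Delta/\varepsilon^2$, and put
$$m=\frac{c_1G^2}{\varepsilon^2},\quad M=\Big\lfloor\min\Big\{\frac m4,\frac d8\Big\}\Big\rfloor,\quad\gamma=\sqrt{\frac Mm},\quad q=\Big\lfloor\frac d{8M}\Big\rfloor,\quad b=\Big\lfloor\frac d{2K}\Big\rfloor,\quad D=Mq.$$
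The hypotheses give $K\ge2$, $\gamma\le1/2$, $M\ge ck^\star$, $d/16\le D\le d/8$ and $b\ge C\log(2T)$.

**Variables.** Block $j\le M$ consists of a clock $\theta_j\in\mathbb R$ and a vector $x_j\in\mathbb R^{2q}$. Task $l\le K$ has a key variable $z_l\in\mathbb R^b$. The remaining coordinates are unused. We work with the norm
$$\|w\|^2=\frac1M\sum_j\big(\theta_j^2+\|x_j\|^2\big)+\sum_l\|z_l\|^2$$
and the corresponding gradients. A diagonal rescaling makes this norm Euclidean without affecting masks.

Write $\bar\theta=M^{-1}\sum_j\theta_j$ and $\varsigma^2=M^{-1}\sum_j(\theta_j-\bar\theta)^2$.

**Secrets.** Independently draw $u_l$ uniformly from $[-1,1]^D$ and $v_l$ uniformly from $\{\pm b^{-1/2}\}^b$. Split $u_l$ into $M$ pieces $u_{l,j}\in\mathbb R^q$.

Let $E_l$ embed $\mathbb R^q$ as the first half of $\mathbb R^{2q}$ for even $l$, and as the second half for odd $l$. Put $a_{l,j}=E_lu_{l,j}/\sqrt q$, so that $\|a_{l,j}\|\le1$.

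**Auxiliary functions.**

- Let $\psi(x)=\sqrt{1+\|x\|^2}$ and $\sigma(x)=\nabla\psi(x)=x/\psi(x)$.
- Let $\varphi(t)=\cos^2(\pi t/2)$ on $[-1,1]$ and zero elsewhere. Let $\varphi_l$ be the $K$-periodization of $\varphi(\cdot-l)$. Then $\sum_l\varphi_l=1$ and $\sum_l|\varphi_l'|\le\pi$. At most two of these functions are nonzero at any point, and their indices have opposite parity.
- Let $W_l$ be the $K$-periodic function with $W_l'=\varphi_l-1/K$ and minimum zero. Then $0\le W_l\le1$.
- Put $r_0=0.02$. Let $\Gamma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,r_0]$ and to $1$ on $[2r_0,\infty)$.

Set $\kappa=1/(900\|\Gamma'\|_\infty)$, $A=15000$ and $\delta=\kappa/20$. Define
$$r_l(w)=\frac1M\sum_j\langle a_{l,j},\sigma(x_j)\rangle,\qquad y_l(w)=\langle v_l,\sigma(z_l)\rangle,$$
$$\Phi(w)=\frac1M\sum_j\psi(x_j)+A\sqrt{1+\varsigma^2}+\sum_l\Big[\kappa\psi(z_l)-\kappa\varphi_l(\bar\theta)\Gamma(r_l)y_l-32W_l(\bar\theta)\Gamma(y_l)\Big].$$

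**Records.** Given $(u,v)$, the $N$ records are independent. With probability $1/2$, a record is *null* and has loss $\Phi$. Otherwise it has a uniform label $j\le M$ and sign vectors $\xi_1,\dots,\xi_K\in\{\pm1\}^q$. The signs are independent, with $\mathbb E\xi_l=\gamma u_{l,j}$. The loss of such a record is

$$\Phi(w)-\frac2{\gamma\sqrt q}\sum_l\varphi_l(\theta_j)\langle E_l\xi_l,\sigma(x_j)\rangle.\tag{7}$$

The expected loss is
$$F^0(w)=\Phi(w)-\frac1M\sum_{j,l}\varphi_l(\theta_j)\langle a_{l,j},\sigma(x_j)\rangle.$$
The empirical loss $F$ has the same form, with $a_{l,j}$ replaced by an empirical mean $\bar a_{l,j}$.

Let $\mathcal E$ be the event that $\|u_l\|^2\ge0.3D$ and $\|\bar a_{l,j}-a_{l,j}\|\le\delta/1000$ for all $l,j$. For the last assertion of Theorem 2, we also require the second inequality for each client's own empirical means.

Each relevant coordinate of $\sqrt q\,\bar a_{l,j}$ is an average of independent terms. These are bounded by $2M/\gamma\le m$ and have variance at most $2m$. Bernstein's inequality for these averages, Hoeffding's inequality for $\|u_l\|^2$ and a union bound give $\Pr[\mathcal E]\ge0.9$.

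**Lemma 2.** There is an absolute constant $C_1$ such that every record's loss is $C_1(\sqrt m+\sqrt K)$-Lipschitz. On $\mathcal E$, the function $F$ is $C_1$-smooth, $F(0)-\inf F\le C_1K$, and $\|\nabla F-\nabla F^0\|\le\delta/200$. Under the additional requirement, the same holds for each $F_i$.

*Proof.* The map $\sigma$ and its first two derivatives are bounded independently of the dimension. Hence so are $r_l$, $y_l$ and their first two derivatives. We bound the Hessians, which exist almost everywhere, term by term.

- The averages over blocks and the sum $\sum_l\psi(z_l)$ have block-diagonal Hessians with bounded blocks.
- The function $\sqrt{1+\varsigma^2}$ is $\psi$ composed with an orthogonal projection.
- At most two of the products $\varphi_l(\bar\theta)\Gamma(r_l)y_l$ are active at a point.
- For $\sum_lW_l(\bar\theta)\Gamma(y_l)$, the Hessian in $z$ is block diagonal. The mixed and clock parts are controlled by $\sum_l|W_l'|\le2$ and $\sum_l|W_l''|\le\pi$.

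The same decomposition gives $\|\nabla\Phi\|=O(\sqrt K)$. The second term of (7) involves one block, so its gradient has norm $O(\sqrt M/\gamma)=O(\sqrt m)$.

The $\psi$ terms and $\sqrt{1+\varsigma^2}$ are minimized at the origin, and the other terms of $F$ are $O(K)$ in magnitude. This bounds the gap. Lastly, $\|\nabla F-\nabla F^0\|\le(1+\pi)\max_{l,j}\|\bar a_{l,j}-a_{l,j}\|$. ∎

**Lemma 3.** On $\mathcal E$, if $\|\nabla F^0(w)\|\le\delta$, then $y_l(w)>r_0$ for at least $K/4$ tasks.

*Proof.* We begin with two facts about $e=\nabla_x[\psi(x)-\langle a,\sigma(x)\rangle]$. Put $\varpi=1/\psi(x)$ and $\sigma=\sigma(x)$. The Jacobian of $\sigma$ is $\varpi(I-\sigma\sigma^\top)$, and $\|\sigma\|=\sqrt{1-\varpi^2}\ge1-\varpi$. Therefore
$$(1+\varpi\langle a,\sigma\rangle)\sigma=\varpi a+e,\qquad\varpi\ge\frac{1-\|e\|}{1+\|a\|}.$$

*Fact (i).* Suppose $\|a\|,\|a'\|\le1$ and $\langle a,a'\rangle\ge0$. Since $|\varpi\langle a,\sigma\rangle|\le1/2$, we get
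$$\langle a',\sigma\rangle\ge\tfrac23\varpi\langle a,a'\rangle-2\|e\|\ge\tfrac13\langle a,a'\rangle-3\|e\|.$$

*Fact (ii).* Suppose $a=\alpha v$ with $\|v\|=1$ and $\alpha\ge1/2$, and suppose $\|e\|\le1/20$. Then $y=\langle v,\sigma\rangle$ satisfies
$$y=\varpi\alpha(1-y^2)+\langle v,e\rangle\ge\tfrac{19}{60}(1-y^2)-\tfrac1{20}.$$
Since $|y|\le1$, this forces $y>1/5$.

We now examine four components of $\nabla F^0$.

*The clocks agree.* Project the clock gradient onto vectors of mean zero. Terms that depend on the clocks only through $\bar\theta$ disappear. What remains gives $A\varsigma/\sqrt{1+\varsigma^2}\le\pi+\delta$, so $\varsigma\le5/A$.

*The current task is solved.* Choose $l$ with $\varphi_l(\bar\theta)\ge1/2$. Put $a_j=\sum_{l'}\varphi_{l'}(\bar\theta)a_{l',j}$, and let $e_j$ be the vector $e$ for the pair $(a_j,x_j)$. The $x_j$-component of $\nabla F^0$ differs from $e_j$ by at most $\pi|\theta_j-\bar\theta|+\kappa\|\Gamma'\|_\infty$. Hence
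$$\frac1M\sum_j\|e_j\|\le\delta+\pi\varsigma+\frac1{900}\le\frac1{300}.$$
Opposite parities use orthogonal halves, so $\langle a_{l,j},a_j\rangle\ge\|a_{l,j}\|^2/2$. Fact (i) gives $r_l\ge0.3/6-0.01=2r_0$. Thus $\Gamma(r_l)=1$.

*Its key is in use.* The $z_l$-component of $\nabla F^0$ is $\kappa e$ for the pair $(\alpha v_l,z_l)$, where
$$\alpha=\varphi_l(\bar\theta)\Gamma(r_l)+\frac{32}\kappa W_l(\bar\theta)\Gamma'(y_l)\ge\frac12.$$
Since $\delta/\kappa=1/20$, Fact (ii) gives $\Gamma(y_l)=1$.

*The clocks are pushed forward.* Suppose that fewer than $K/4$ tasks have $y_{l'}>r_0$. Shifting all clocks together is a unit direction. The derivative of $F^0$ in this direction is at most
$$\pi+\kappa\pi-32\Big(\sum_{l'}\varphi_{l'}(\bar\theta)\Gamma(y_{l'})-\frac1K\sum_{l'}\Gamma(y_{l'})\Big)\le2\pi-8<-\delta.$$
This contradicts $\|\nabla F^0(w)\|\le\delta$. ∎

**Scaling.** Put $g_0=4\varepsilon/\delta$, and replace each loss $f$ by
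$$w\mapsto\frac{C_1g_0^2}L\,f\Big(\frac{Lw}{C_1g_0}\Big).$$
Gradients are multiplied by $g_0$. For small enough $c_1$, Lemma 2 and $L\Delta\le G^2$ show that the losses are always $G$-Lipschitz and that Assumption 1 holds on $\mathcal E$. Under the additional requirement, the instance is also nearly homogeneous. We continue in the unscaled variables.

Given any instance in $\mathcal E$, accuracy $\varepsilon$ and Markov's inequality give $\|\nabla F(\widehat w)\|\le\delta/2$ with probability at least $3/4$. Since $0.9\cdot3/4\ge2/3$, Lemmas 2 and 3 imply

$$\frac1K\sum_l\Pr[y_l(\widehat w)>r_0]\ge\frac16.\tag{8}$$

### D. Information Released through a Mask

Let $Z$ be the full transcript, including the algorithm's seed. Let $\zeta_l$ be the gradient in $u_l$ of the log-probability of the labels and signs of all $N$ records. Define
$$V_l=\mathbb E\big\|\mathbb E[\zeta_l\mid Z,u,v]\big\|^2.$$
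We do not condition on $\mathcal E$ here or below.

**Lemma 4.**
$$\sum_lV_l\le\frac{4e^{3\bar\rho}}m\ \mathbb E\sum_tn_{i_t}^2\rho_t\min\{1,|S_t|/M\}.$$

*Proof.* Fix $(u,v)$, so that $\Phi$ is a fixed function. Let $\rho_{i,j}$ be the total cost of client $i$'s steps whose mask meets block $j$. This is a function of $Z$.

*Changing one record.* Fix all records except one belonging to client $i$. Let $P$ be the law of $Z$ when that record has label $j$ and signs $\xi$. Let $Q$ be the law when it is null. By (7), the two tables agree at every step that is not counted in $\rho_{i,j}$. We claim that

$$\chi^2(P\|Q)\le2e^{3\bar\rho}\,\mathbb E_Q\rho_{i,j}.\tag{9}$$

Let $\ell_t$ be the likelihood ratio after $t$ steps, and put $X_t=(\ell_t-1)^2$. Set $\alpha_t=e^{\rho_t}-1$ at counted steps and $\alpha_t=0$ at the others. The value of $\alpha_t$ is determined by the past. Under $Q$,
$$\mathbb E[X_t\mid\text{past}]\le X_{t-1}+\alpha_t\ell_{t-1}^2\le(1+2\alpha_t)X_{t-1}+2\alpha_t.$$
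Divide by $\prod_{t'\le t}(1+2\alpha_{t'})$, which lies in $[1,e^{2\bar\rho}]$, and sum over $t$. Since $\sum_t\alpha_t\le e^{\bar\rho}\rho_{i,j}$, this proves (9). By joint convexity, (9) remains valid after the other records are averaged out.

*Separating the clients.* Let $\zeta^j(Y)\in\mathbb R^{Kq}$ be the score of a single record $Y$ with respect to $(u_{l,j})_{l\le K}$. It vanishes unless $Y$ has label $j$. Given that label, its entries are independent and centered, with variance at most $\gamma^2/(1-\gamma^2)\le2\gamma^2$. Put
$$\Xi_{i,j}(Z)=\mathbb E\Big[\sum_{Y\text{ of client }i}\zeta^j(Y)\,\Big|\,Z\Big],\qquad V_{i,j}=\mathbb E\|\Xi_{i,j}\|^2.$$

Each step reads one client's data. The likelihood of $Z$ therefore factors over clients, and their datasets remain independent given $Z$. For $i\ne i'$, it follows that $\mathbb E\langle\Xi_{i,j},\Xi_{i',j}\rangle$ equals the expected inner product of two independent centered scores, which is zero. Thus $\sum_lV_l$ is the average over $(u,v)$ of $\sum_{i,j}V_{i,j}$.

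*Fingerprinting.* We have
$$V_{i,j}=\sum_{Y\text{ of client }i}\mathbb E\langle\Xi_{i,j}(Z),\zeta^j(Y)\rangle.$$
For one record, let $P_\xi$ and $Q$ be the laws above with the other records averaged out. The score is centered, so this record's term equals
$$\frac1{2M}\,\mathbb E_\xi\mathbb E_Q\Big[\Big(\frac{dP_\xi}{dQ}-1\Big)\langle\Xi_{i,j},\zeta^j\rangle\Big].$$
A record is null with probability $1/2$. Hence $\mathbb E_QX\le2\mathbb EX$ for every nonnegative function $X$ of $Z$. Cauchy–Schwarz and (9) now give
$$V_{i,j}\le\frac{n_i}{2M}\sqrt{4e^{3\bar\rho}\,\mathbb E\rho_{i,j}}\ \sqrt{4\gamma^2V_{i,j}}.$$
Therefore $V_{i,j}\le4e^{3\bar\rho}\gamma^2n_i^2\,\mathbb E\rho_{i,j}/M^2$.

A mask meets at most $\min\{M,|S_t|\}$ blocks, and $\gamma^2/M=1/m$. Summing over $i$ and $j$ proves the lemma. ∎

### E. Completion of the Lower Bound

The term $\Gamma(r_l)$ in $\Phi$ can reveal $u_l$ at no privacy cost. We therefore stop observing the run before that term becomes active. The stopping rule is randomized so that the stopping time itself reveals little.

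List the query points in the order in which they are announced, and append $\widehat w$. There are at most $T+1$ points. Fix a task $l$.

**Keys cannot be guessed.** Delete from $\Phi$ the two terms that contain $y_l$. The resulting run is independent of $v_l$. By Hoeffding's inequality, it announces a point with $y_l>r_0$ with probability at most $(T+1)e^{-br_0^2/2}\le0.01$.

Couple this run with the real one by using the same randomness. They agree until a point with $r_l>r_0$ or $y_l>r_0$ has been announced. Therefore

$$\Pr[y_l(\widehat w)>r_0]\le\Pr[\text{some listed point has }r_l>r_0]+0.01.\tag{10}$$

**A smooth stopping rule.** Choose $\beta=O(\log(2T))$ so that $8(T+1)e^{-\beta r_0}=r_0/40$. Define
$$H(r)=\operatorname{sech}^2\big(\beta(r_0-r)\big)\ \text{ for }r<r_0,\qquad H(r)=1\ \text{ for }r\ge r_0.$$
This function is continuously differentiable, and for $r<r_0$ it satisfies

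$$\frac{H'(r)^2}{H(r)(1-H(r))}=4\beta^2H(r).\tag{11}$$

An observer watches the real run. When a point $w$ is announced, and before it is answered, the observer stops with probability $H(r_l(w))$. Let $\mathcal S_l$ be the event that it stops, and let $w^{(l)}$ be the point at which it does so.

By (8) and (10), $K^{-1}\sum_l\Pr[\mathcal S_l]\ge0.15$. The probability of stopping at a point with $r_l<r_0/2$ is at most $4(T+1)e^{-\beta r_0}$. Since $r_l\ge-1$, we obtain

$$\frac1K\sum_l\mathbb E\big[r_l(w^{(l)})\mathbf 1_{\mathcal S_l}\big]\ge0.15\cdot\frac{r_0}2-\frac{r_0}{40}=\frac{r_0}{20}.\tag{12}$$

**The observer's score.** Condition on all secrets except $u_l$. Every answer that the observer sees is computed at points with $r_l<r_0$, where the term containing $\Gamma(r_l)$ vanishes identically. The density of its observations is therefore a product of two factors:

1. The density of the messages when that term is deleted. This depends on $u_l$ only through the law of the records.
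2. The probability of the observer's stop and continue decisions.

The records take finitely many values and there are at most $T+1$ decisions. Thus the density is continuously differentiable in $u_l$, and we may differentiate under the integral.

The score of the first factor is the conditional expectation of $\zeta_l$ given the observations and the secrets. The observations are a function of $(Z,u,v)$ and independent coins. By Jensen's inequality, this score has second moment at most $V_l$.

For the second factor, write $r_l(w)=\langle u_l,\phi_l(w)\rangle$. The map $\phi_l$ does not depend on the secrets, and $\|\phi_l\|\le D^{-1/2}$. The score is a sum of martingale differences, one for each decision. By (11), its second moment is at most
$$\frac{4\beta^2}D\,\mathbb E\sum_{w\text{ reached}}H(r_l(w))=\frac{4\beta^2}D\Pr[\mathcal S_l]\le\frac{4\beta^2}D.$$

**Integration by parts.** For $t$ uniform on $[-1,1]$ and continuously differentiable $f$,
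$$\mathbb E[tf(t)]=\tfrac12\mathbb E[(1-t^2)f'(t)].$$
Apply this in each coordinate of $u_l$ to the corresponding coordinate of $\mathbb E[\phi_l(w^{(l)})\mathbf 1_{\mathcal S_l}\mid u,v]$. Express the derivatives through the score and use Cauchy–Schwarz. This gives
$$\mathbb E\big[r_l(w^{(l)})\mathbf 1_{\mathcal S_l}\big]\le\frac1{2\sqrt D}\Big(\sqrt{V_l}+\frac{2\beta}{\sqrt D}\Big).$$

The condition on $d$ ensures $\beta/D\le r_0/40$. Averaging over $l$ and comparing with (12) yields
$$\sum_lV_l\ge\frac{r_0^2}{400}KD.$$
Finally, Lemma 4 and $M\ge ck^\star$ give
$$\mathbb E\sum_tn_{i_t}^2\rho_t\min\{1,|S_t|/k^\star\}\ge ce^{-3\bar\rho}KmD.$$
Since $KmD$ is of order $B^\star$, this proves (4). ∎
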